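# Maximum Closure at a Random Price: A Smoothed Analysis of the Lerchs–Grossmann Algorithm and a Near-linear Method

Claude

*Autonomous unpublished manuscript*

We study the maximum-closure problem on an arbitrary acyclic graph of size $m$, with $n$ nodes and depth $D$. Node $v$ has weight $\lambda r_v-c_v$, where $r_v$ and $c_v$ are nonnegative and not both zero. Only the price $\lambda$ is random, and its logarithm has density $O(\phi)$, where $\phi\ge1$. Let $\Lambda$ be one plus the logarithm of the ratio of the total cost to the least positive cost. We show that the lowest label version of the Lerchs–Grossmann algorithm, whose worst-case bound is $O(mn\log n)$, takes expected time $O(m\sqrt{\phi nD\Lambda}\log n)$. Adding a contraction step gives $O(\phi mD\Lambda\log^2n)$, and a blocking-flow implementation gives $O(\phi m\Lambda\log^2n)$ for every depth. A bound of the last form also holds for maximum flow by two-sided breadth-first search, in any network with finite capacities whose nodes receive a common random bias proportional to their weighted degrees. All the algorithms are deterministic and exact.

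**Keywords:** open-pit mining; maximum closure; minimum cut; pseudoflow; smoothed analysis

## 1. INTRODUCTION

We prove here that a single random number in the input is enough to make elementary minimum-cut algorithms fast. In the open-pit mining problem, that number is the price of the commodity.

Lerchs and Grossmann (LG) [18] solved the mining problem by merging and splitting trees of blocks. Hochbaum [16] introduced a lowest label rule for choosing the mergers and proved the bound $O(mn\log n)$. This work led to the pseudoflow algorithm [17], which performs very well in experiments [6] and is used in commercial mine planning [1]. A quadratic bound does not explain this success on models with millions of blocks. Neither does an analysis on random graphs, since ore bodies and slope constraints are highly structured.

A mine is modeled by a directed graph with a node for each block. An arc $(u,w)$ says that extracting $u$ requires extracting $w$. A set of nodes is *closed* if no arc leaves it.

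**Problem Name:** *Maximum Closure at a Given Price*
**Instance:** *An acyclic graph $G=(V,A)$, a price $\lambda>0$, and for each node a metal content $r_v\ge0$ and a cost $c_v\ge0$, not both zero.*
**Optimization Problem:** *Find a closed set $S$ maximizing $\sum_{v\in S}(\lambda r_v-c_v)$.*

Any nonzero node weights can be written in this form, and the problem is a minimum-cut problem [23]. We let an adversary choose the graph, the metal contents and the costs. The price is then drawn at random, for instance uniformly within ten percent of a value chosen by the adversary. The algorithm must return an exact optimum at the price drawn.

The table lists the main results. The parameter $\phi$ measures how concentrated the randomness is, $D$ is the depth of the graph, and $\Lambda$ is logarithmic in the range of the costs. In the last row, the price is replaced by a degree-weighted bias on the terminal arcs, and $\Lambda$ is logarithmic in the range of the weighted degrees.

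| Algorithm | Output | Expected time |
|---|---|---|
| Lowest label LG (Theorem 1) | maximum closure | $O(m\sqrt{\phi nD\Lambda}\,\log n)$ |
| Lowest label LG with contraction (Theorem 2) | maximum closure | $O(\phi mD\Lambda\log^2n)$ |
| Blocking flows with contraction (Theorem 3) | maximum closure | $O(\phi m\Lambda\log^2n)$ |
| Two-sided search, finite capacities (Theorem 4) | maximum flow | $O(\phi m\Lambda\log^2n)$ |

In particular, if the price is uniform over a fixed percentage range and the ratios between positive costs are polynomially bounded, the optimal pit is found in expected time $O(m\log^3n)$. The analysis also covers independent Gaussian noise of relative size $\sigma\le1$ at each node, with $\phi=\sqrt n/\sigma$.

The explanation combines two subjects treated in [16], labels and parametric analysis. Each block has a threshold price at which it enters the optimal pit. If the actual price differs from that threshold by a relative margin $\eta$, then about $1/\eta$ label values settle the block, up to factors $D$ and $\Lambda$. A random price has probability $O(\phi\eta)$ of falling within $\eta$ of a given threshold. Thus every scale of $\eta$ contributes the same expected work, and only logarithmically many scales matter.

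Section 2 defines margins, and Section 3 reviews related work. Section 4 relates labels to thresholds. We analyze the lowest label algorithm in Section 5, improve its complexity in Section 6, and treat general networks in Section 7.

## 2. PRICES, THRESHOLDS AND MARGINS

### 2.1. Notation

Let $n=|V|\ge2$ and $m=|A|+n$. Let $\deg(v)$ be one plus the number of arcs at $v$, so that $\sum_v\deg(v)\le2m$. The *depth* $D$ is the largest number of arcs on a directed path, or 1 if there are no arcs. For $X\subseteq V$, we write $c(X)=\sum_{v\in X}c_v$, and similarly for other vectors. The smallest closed set containing $X$ is $\mathrm{cl}(X)$.

We assume that some cost is positive, let $c_{\min}$ be the least positive cost, and put
$$U=c(V)/c_{\min},\qquad \Lambda=1+\ln U.$$
The same values of $c_{\min}$, $U$ and $D$ serve as bounds in every induced subgraph. Running times count operations on real numbers at unit cost.

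### 2.2. Thresholds and Margins

The following nesting property is well known [13, 16].

**Lemma 1.** *If $X$ is optimal at price $p$, and $Y$ is optimal at price $p'>p$, then $X\subseteq Y$.*

**Proof.** Let $Z=X\setminus Y$. Since $X\cap Y$ and $X\cup Y$ are closed, $p\,r(Z)\ge c(Z)\ge p'r(Z)$. Hence $r(Z)=c(Z)=0$, and $Z$ is empty. ∎

Each node therefore has a *threshold* $p_v\in[0,\infty]$. It belongs to every optimal set at prices above $p_v$, and to none at prices below $p_v$. If $w\in\mathrm{cl}(u)$, then $p_w\le p_u$.

**Definition.** The *margin* of $v$ at price $\lambda$ is $\eta_v=|\ln(p_v/\lambda)|\in[0,\infty]$. The *difficulty* of the instance is
$$H=\sum_{v\in V}\deg(v)\min\{n,\;1+1/\eta_v\}.$$

### 2.3. Smooth Instances

**Definition.** Let the graph and costs be fixed, and let $\lambda$ and $r$ be random. For $\phi\ge1$, the instance is *$\phi$-smooth* if $\Pr[\eta_v\le\eta]\le\phi\eta$ for every $v$ and every $\eta>0$.

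**Lemma 2.**

*(i) If $r$ is fixed and $\ln\lambda$ has density at most $\phi/2$, the instance is $\phi$-smooth.*

*(ii) Let $\lambda$ be fixed and $r_v=\bar r_ve^{\xi_v}$, where $\xi$ is Gaussian with nonsingular covariance matrix $\Sigma$. The instance is $\phi$-smooth for $\phi=\max\{1,(\mathbf 1^T\Sigma^{-1}\mathbf 1)^{1/2}\}$.*

*(iii) A $\phi$-smooth instance has $\mathbb E[H]=O(\phi m\log n)$.*

**Proof.** (i) The event $\eta_v\le\eta$ confines $\ln\lambda$ to an interval of length at most $2\eta$.

(ii) Put $\gamma=\mathbf 1^T\Sigma^{-1}\mathbf 1$ and $Z=\mathbf 1^T\Sigma^{-1}\xi/\gamma$. Then $Z$ has variance $1/\gamma$. It is uncorrelated with $\xi-Z\mathbf 1$, and hence independent of it. Conditional on $\xi-Z\mathbf 1$, we have a fixed instance at price $\lambda e^Z$. The density of $Z$ is at most $\sqrt{\gamma/(2\pi)}$, so (i) applies.

(iii) For each node,
$$\mathbb E\min\{n,1/\eta_v\}\le1+\int_1^n\frac{\phi}{z}\,dz=1+\phi\ln n.\qquad ∎$$

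A price uniform on $[\lambda_0,(1+\varepsilon)\lambda_0]$, with $\varepsilon\le1$, gives $\phi=4/\varepsilon$. Independent noise of standard deviation $\sigma\le1$ in (ii) gives $\phi=\sqrt n/\sigma$.

## 3. LITERATURE REVIEW

### 3.1. Worst-case Algorithms

Orlin [22] obtained the strongly polynomial bound $O(mn)$ for maximum flow. Dadush et al. [9] obtained $n^{\omega+o(1)}$ for maximum closure, where $\omega$ is the matrix multiplication exponent. For polynomially bounded integer capacities, interior point methods with dynamic graph data structures take time $m^{1+o(1)}$ [8], also deterministically [3]. A recent preprint [19] gives a randomized algorithm with expected time $m\log^{O(1)}n$.

We do not improve these worst-case bounds. For constant $\phi$ and polynomial $U$, however, Theorem 3 gives a deterministic algorithm whose expected time is below the bound of [3]. It needs only blocking flows and standard tree data structures. Theorems 1 and 4 analyze dynamic-tree versions of methods that are used in practice.

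### 3.2. Random Inputs and Short Paths

Smoothed analysis was introduced by Spielman and Teng [25]. Brunsch et al. [4] applied it to minimum-cost flow with independently perturbed costs. Motwani [20] used expansion to show that augmenting paths are short in random graphs. We know of no earlier smoothed analysis of the LG or pseudoflow algorithms.

The growth argument in Lemmas 3 and 8 is related to several known ones. The closest is that of Bernstein, Holm and Rotenberg [2]. They bound augmenting paths in online bipartite matching by $O(\log n/\eta)$ when a balanced load is $\eta$ below capacity. Orecchia and Zhu [21] and Chekuri, Quanrud and Torres [7] stop flow computations early to obtain approximate cuts and approximately densest subgraphs. We apply such an argument on both sides of the cut, node by node, to obtain exact solutions, and then average over the price.

Contraction between nested cuts is standard in parametric analysis [13, 16]. The algorithm of Section 7 is a version of the incremental breadth-first search of Goldberg et al. [14]. Our contribution there is the analysis.

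## 4. LABELS AS ESTIMATES OF THRESHOLDS

An *allocation* at price $\lambda$ distributes the revenue of each node among the nodes that it requires. It consists of numbers $x(u,w)\ge0$, for $w\in\mathrm{cl}(u)$, with $\sum_wx(u,w)=\lambda r_u$. Node $w$ receives $y_w=\sum_ux(u,w)$.

**Definition.** Let $\Delta\ge1$ be an integer. Nonnegative integer labels $\ell_v$ form a *$(K,\Delta)$-labeling* at price $\lambda$ if there is an allocation such that:

- **(L1)** $\ell_w\ge\ell_u-\Delta$ whenever $w\in\mathrm{cl}(u)$;
- **(L2)** $\ell_w\le\ell_u+\Delta$ whenever $x(u,w)>0$;
- **(L3)** $y_w\ge c_w$ if $\ell_w>0$, and $y_w\le c_w$ if $\ell_w<K$.

**Lemma 3.** *Consider a $(K,\Delta)$-labeling at price $\lambda$. Let $0<\eta\le1$ and $h=4\Delta\Lambda/\eta$.*

*(i) If $\ell_v\ge h$, then $p_v\le\lambda e^{\eta}$.*

*(ii) If $\ell_v<K-h$, then $p_v\ge\lambda e^{-\eta}$.*

**Proof.** Let $i=\lfloor(\ln U)/\eta\rfloor+1$. Then $e^{\eta i}>U$ and $h\ge2\Delta(i+1)$.

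(i) Suppose that $p_v>p=\lambda e^\eta$. Let $S$ be optimal at $p$, so that $v\notin S$. Every closed set $R$ satisfies
$$p\,r(R\setminus S)\le c(R\setminus S).\tag{1}$$
Put $N_j=\{u\notin S:\ell_u\ge j\}$. Since $r_v+c_v>0$, inequality (1) shows that $\mathrm{cl}(v)\setminus S$ has positive cost. By (L1), $c(N_{\ell_v-\Delta})\ge c_{\min}$.

Since $S$ is closed, (L2) implies that all revenue received by $N_j$ comes from $N_{j-\Delta}$. For $j\ge1$, we use (L3), (1) and (L1) to get
$$c(N_j)\le\lambda r(N_{j-\Delta})\le e^{-\eta}c\big(\mathrm{cl}(N_{j-\Delta})\setminus S\big)\le e^{-\eta}c(N_{j-2\Delta}).$$
Apply this to the $i$ positive indices $\ell_v-\Delta,\ \ell_v-3\Delta,\ldots,\ \ell_v-(2i-1)\Delta$. We obtain $c(V)\ge e^{\eta i}c_{\min}>Uc_{\min}$, a contradiction.

(ii) Suppose that $p_v<p=\lambda e^{-\eta}$. Let $S$ be optimal at $p$, so that $v\in S$. For $j\ge\ell_v$, put
$$M_j=\{u\in S:\ell_u\le j\},\qquad Q_j=\{u\in S:\mathrm{cl}(u)\cap M_j\ne\emptyset\}.$$
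The set $S\setminus Q_j$ is closed, so $p\,r(Q_j)\ge c(Q_j)\ge c(M_j)$. As $Q_j$ is nonempty, this also implies $r(Q_j)>0$.

By (L1) and (L2), all revenue of $Q_j$ is allocated within $M_{j+2\Delta}$. If $j+2\Delta<K$, then (L3) gives
$$c(M_{j+2\Delta})\ge\lambda r(Q_j)\ge e^\eta c(M_j).$$
We can apply this $i+1$ times, starting at $j=\ell_v$. The first application produces a set of positive cost, and each later one multiplies the cost by at least $e^\eta$. Again $c(V)>Uc_{\min}$. ∎

## 5. THE LOWEST LABEL ALGORITHM

### 5.1. Normalized Trees

We describe the normalized trees of [16, 18] in the flow notation of [17]. The algorithm keeps a rooted forest whose edges are arcs of $G$. Its components are called *branches*. The forest arcs carry a flow $f\ge0$, and the *excess*
$$\mathrm{ex}(v)=\lambda r_v-c_v+\mathrm{inflow}(v)-\mathrm{outflow}(v)$$
is zero except at the roots. A branch and its nodes are *strong* if the root has positive excess, and *weak* otherwise. Initially every node is a branch by itself.

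A *merger* uses an arc $(u,w)$ with $u$ strong and $w$ weak. The strong branch is rerooted at $u$, and $u$ becomes a child of $w$. The excess of the former strong root is then sent along the tree path to the weak root.

An arc traversed forward passes the whole amount. An arc traversed backward passes at most its current flow. If more arrives, that arc is deleted from the forest. The remainder stays at its child endpoint, which becomes a strong root.

No merger creates a weak root. A weak root $v$ has therefore been one from the start, and $\mathrm{ex}(v)\ge\lambda r_v-c_v$.

### 5.2. Description of the Algorithm

We use the form of the lowest label rule in which labels rise one unit at a time, as in [17]. All ties may be broken arbitrarily.

**Procedure lowest label LG**

1. Set all labels to 0.
2. If there is no strong node, return $\emptyset$. Otherwise, let $k$ be the least label of a strong node.
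3. If $k\ge1$ and no node has label $k-1$, return the strong nodes.
4. Choose a strong branch whose root has label $k$. If one of its nodes of label $k$ has an arc to a node of label $k-1$, merge along that arc. Otherwise, raise all its labels that equal $k$ to $k+1$. Go to Step 2.

The labels satisfy the following invariants.

**Invariant 1:** $\ell_u\le\ell_w+1$ for every arc $(u,w)$.

**Invariant 2:** The label of a child equals that of its parent or exceeds it by one.

**Invariant 3:** Weak roots have label 0.

Relabeling preserves them, since it raises all the lowest labels of a strong branch, and only when none of those nodes has an arc to a lower label. In a merger, the reversed path has constant label $k$, and the new parent has label $k-1$. That parent is weak by the choice of $k$.

If Step 3 stops the algorithm, all weak labels are at most $k-2$, so the strong nodes form a closed set. Its weight is the total positive excess. The weight of any closed set is its total excess minus the flow entering it. The returned set is therefore optimal, and the same argument covers Step 2.

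If Step 4 is reached with $k\ge1$, some weak node has label $k-1$. The path to its root contains every label $0,\ldots,k-1$. In particular, $k<n$.

**Lemma 4.** *As long as Step 4 is executed only with $k\le K$, the algorithm performs $O(m(K+1))$ mergers in $O(m(K+1)\log n)$ time.*

**Proof.** We follow the counting in [16, 17]. Suppose that $(u,w)$ is used with $\ell_u=k$. It cannot be used again while it is in the forest. It can be deleted only when $w$ is a child of $u$, and then $\ell_w\ge k$. Hence each arc is used at most once per label of its tail. There are no more deletions than mergers.

Each node scans its outgoing arcs with a pointer that is reset when the node is relabeled. An arc that has been passed over cannot become eligible before that reset. Thus there are $O(m(K+1))$ pointer moves and label changes.

Dynamic trees implement each merger and each deletion in amortized time $O(\log n)$ [16, Theorem 3; 24]. We also store each branch as an Euler-tour tree [15]. This finds a node of least label in $O(\log n)$ time, with preference given to nodes whose scan is unfinished. A heap of strong roots and a counter for each label implement Steps 2 and 3. ∎

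**Lemma 5.** *If every strong node has label at least $K$, the labels form a $(K,D)$-labeling.*

**Proof.** Put $y_v=c_v+\mathrm{ex}(v)\ge0$. The net outflow of $v$ is $\lambda r_v-y_v$. Decompose $f$ into paths from nodes of positive net outflow to nodes of negative net outflow. Let $x(u,w)$ be the amount sent from $u$ to $w$, and set $x(v,v)=\min\{\lambda r_v,y_v\}$. This is an allocation in which $v$ receives $y_v$.

Directed paths have at most $D$ arcs, so Invariant 1 gives (L1). The flow paths lie in the forest, so Invariant 2 gives (L2). Negative excess occurs only at label 0, and positive excess only at labels at least $K$. This is (L3). ∎

### 5.3. Smoothed Complexity

**Theorem 1.** *On a $\phi$-smooth instance, let $K^*$ be the largest $k$ with which Step 4 is executed, or 0 if it is never executed. Under any tie-breaking,*
$$\Pr[K^*\ge k]\le\frac{64\,\phi nD\Lambda}{k^2}\qquad\text{for every integer }k\ge1.$$
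*The expected number of mergers is $O(m\sqrt{\phi nD\Lambda})$, and the expected time is $O(m\sqrt{\phi nD\Lambda}\log n)$.*

**Proof.** For $k\ge n$ the probability is zero. For $k<\min\{n,16D\Lambda\}$ the right side exceeds one. We may thus assume that $\eta=16D\Lambda/k\le1$.

If $K^*\ge k$, then at some moment all strong labels are at least $k$, and every label $0,\ldots,k-1$ is in use. Apply Lemmas 5 and 3 with $K=k$ and $h=k/4$. Every node with label in $[k/4,3k/4)$ has margin at most $\eta$. There are at least $k/4$ such nodes.

The number of nodes with margin at most $\eta$ depends only on the instance, and its expectation is at most $n\phi\eta$. Markov's inequality gives the stated probability. Summing over $k$ yields $\mathbb E[K^*]\le16\sqrt{\phi nD\Lambda}$, and Lemma 4 completes the proof. ∎

### 5.4. Complexity Tightness

The factor $\sqrt n$ cannot be removed from the time bound of Theorem 1. Take $q$ components, indexed by $i=0,\ldots,q-1$. Each has nodes $u_1,\ldots,u_q$ and $w_1,\ldots,w_{q+1}$, with arcs $(u_j,w_j)$ and $(u_j,w_{j+1})$. Each $u_j$ has metal content 1 and no cost. The nodes $w_j$ have no metal. They cost $1+i/q$, except that $w_{q+1}$ costs 2. Add $q^2$ isolated nodes with metal content 1 and no cost, and let $\lambda$ be uniform on $(1,2]$.

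Here $D=1$, $\phi=4$, and $n,m,U=\Theta(q^2)$. For every price, one component has $0<\lambda-(1+i/q)\le1/q$. Break ties in it so that every $u_j$ first merges with $w_j$. This produces $q$ strong pairs of label 1, whose total excess is at most 1.

The pairs then join the branch of $w_{q+1}$ in the order $j=q,\ldots,1$. No arc is deleted, and this branch stays weak. Pair $j$ joins at label $q-j+1$, so $K^*\ge q$. Each isolated node is relabeled at least $q$ times, which takes $\Omega(m\sqrt n)$ steps in all.

The wasted work is done on nodes that plainly belong to the pit. We next show how to remove such nodes early.

## 6. COMPLEXITY IMPROVEMENTS

### 6.1. Contraction

**Definition.** An *$\eta$-estimate at price $p$* is a closed set that contains every node with $p_v<pe^{-\eta}$ and no node with $p_v>pe^\eta$.

An optimal set at $p$ is an $\eta$-estimate. Another is obtained, for $\eta\le1$, from any $(K,\Delta)$-labeling at $p$ with $K\ge2h=8\Delta\Lambda/\eta$. Indeed, by Lemma 3, and because thresholds do not increase along arcs, the set
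$$\mathrm{cl}(\{v:\ell_v\ge h\})\tag{2}$$
is an $\eta$-estimate.

We can therefore run lowest label LG until it either stops or reaches $k\ge8D\Lambda/\eta$. By Lemmas 4 and 5, this gives an $\eta$-estimate in time $O(mD\Lambda\eta^{-1}\log n)$.

**Procedure contract** $(G,\lambda)$

Set $V_0=V$. For $j=0,1,\ldots$, while $V_j\ne\emptyset$:

1. If $2^j\ge n$, solve $G[V_j]$ at price $\lambda$ by lowest label LG, accept its optimal set, and leave the loop.
2. Put $\eta=2^{-j}$. In $G[V_j]$, compute $\eta$-estimates $T^-$ at price $\lambda e^{-2\eta}$ and $T^+$ at price $\lambda e^{2\eta}$.
3. Accept $T^-$, and set $V_{j+1}=T^+\setminus T^-$.

Return all accepted nodes.

**Lemma 6.** *The procedure returns an optimal set. A node that survives a round with parameter $\eta$ has margin at most $3\eta$ in the original instance.*

**Proof.** Consider one round, with thresholds taken in the current graph. The nodes of $T^-$ have thresholds below $\lambda$, and those outside $T^+$ have thresholds above $\lambda$. Every optimal set thus lies between $T^-$ and $T^+$. The closed sets between them are the unions of $T^-$ with closed sets of the next graph. This proves optimality.

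The survivors have thresholds in $[\lambda e^{-3\eta},\lambda e^{3\eta}]$. It remains to show that passing to the next graph never decreases a margin.

Fix a price $p$. Let $X$ be optimal at $p$ in the current graph, and let $Y$ be best at $p$ among the closed sets between $T^-$ and $T^+$. The weights of $X\cup Y$ and $X\cap Y$ have the same sum as those of $X$ and $Y$. Neither exceeds the weight of $X$, so both are at least the weight of $Y$.

If $p<\lambda$, then $X\subseteq T^+$ by Lemma 1, and $X\cup Y$ is optimal for the restricted problem. Hence a threshold below $\lambda$ cannot rise. If $p>\lambda$, then $X\supseteq T^-$, and $X\cap Y$ is optimal for the restricted problem. Hence a threshold above $\lambda$ cannot fall. ∎

**Theorem 2.** *With estimates computed by lowest label LG, procedure contract finds a maximum closure in time $O(HD\Lambda\log n)$. On a $\phi$-smooth instance, its expected time is $O(\phi mD\Lambda\log^2n)$.*

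**Proof.** Round $j$ takes time $O\big(2^jD\Lambda\log n\sum_{v\in V_j}\deg(v)\big)$. This includes an exact final round, since there $2^j\ge n$. By Lemma 6, node $v$ takes part in round $j\ge1$ only if $2^j\le6/\eta_v$. Also, $2^j<2n$ in every round. Summing a geometric series for each node gives the first bound. The second follows from Lemma 2(iii). ∎

### 6.2. Bipartite Implementation

The depth can be reduced to one by joining each node directly to all the nodes that it requires. As discussed in [16, Section 2.5], this may add very many arcs. We show that estimates can be computed in that bipartite graph without building it.

We use two standard facts. A blocking flow in the shortest-path network increases the residual distance from source to sink [10]. A blocking flow in an acyclic network with $O(m)$ arcs and $O(n)$ nodes can be found in time $O(m\log n)$ [24].

**Lemma 7.** *For any price $p$ and integer $K\ge1$, a $(K,1)$-labeling can be found in time $O(mK\log n)$.*

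**Proof.** Consider a network with two copies $v^+,v^-$ of each node. The source feeds $u^+$ with capacity $p\,r_u$, and $w^-$ feeds the sink with capacity $c_w$. There is an arc $(u^+,w^-)$ of infinite capacity whenever $w\in\mathrm{cl}(u)$. We keep a feasible flow, initially zero, whose positive entries $x(u,w)$ form a forest in this bipartite graph.

Let $P_0$ be the set of nodes whose source arcs are unsaturated, and define
$$R_i=\mathrm{cl}(P_i),\qquad P_{i+1}=P_i\cup\{u:x(u,w)>0\text{ for some }w\in R_i\}.$$
Let $\alpha(u)$ be the least $i$ with $u\in P_i$, and $\beta(w)$ the least $i$ with $w\in R_i$. Either may be infinite. These numbers give the breadth-first layers of the residual network. One search of $G$ and of the forest computes them in $O(m)$ time. Let $k$ be the least value of $\beta(w)$ over nodes with unsaturated sink arcs, or $\infty$ if there are none.

If $k\ge K$, set $\ell_v=\max\{0,K-\beta(v)\}$, and allocate the unsent revenue of each node to itself. Condition (L1) holds because $\beta$ does not increase along arcs. Condition (L2) holds because $x(u,w)>0$ implies $\beta(u)\le\beta(w)+1$. Nodes with positive labels have saturated sink arcs. Only nodes of $P_0$, whose label is $K$, can receive more than their cost. So (L3) holds as well.

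If $k<K$, we increase $k$ in $O(m\log n)$ time by the following three steps.

*Finding a blocking flow.* The infinite arcs of the shortest-path network are the arcs $(u^+,w^-)$ with $w\in\mathrm{cl}(u)$ and $\beta(w)=\alpha(u)\le k$. Replace them by infinite arcs of two kinds:

- $(u^+,u^-)$, when $\alpha(u)=\beta(u)\le k$;
- $(v^-,w^-)$, when $(v,w)\in A$ and $\beta(v)=\beta(w)\le k$.

Along a path of $G$ from $u$ to $w$, we have $\alpha(u)\ge\beta(u)\ge\cdots\ge\beta(w)$. Hence the new arcs connect exactly the same pairs $u^+,w^-$ as the old ones. The new network is acyclic and has $O(m)$ arcs. Compute a blocking flow in it.

*Recovering the pairs.* Represent the flow on each new arc by a list of parcels, each with an origin and an amount. Store each list in a balanced tree with subtree sums. (A similar device is used in [5].) The arc $(u^+,u^-)$ carries one parcel, of origin $u$.

Visit the nodes $w^-$ in topological order. Concatenate the incoming lists and split off the amount required by each outgoing new arc. The parcels left over give the increments of $x(\cdot,w)$. Each split creates at most one additional parcel, so there are $O(m)$ parcels and $O(m)$ list operations. Flow on the residual arcs $(w^-,u^+)$ is subtracted from $x(u,w)$. The same finite arcs are saturated in both networks, so this is a blocking flow in the original shortest-path network.

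*Restoring the forest.* Insert the $O(m)$ positive entries one at a time into a dynamic forest. When a cycle forms, alternately increase and decrease its entries by a common amount until one vanishes. Delete all zero entries. This takes $O(m\log n)$ time. It changes no source or sink flow and only shrinks the support, so no residual distance decreases.

After at most $K$ repetitions we have $k\ge K$. ∎

**Theorem 3.** *With estimates computed from Lemma 7, procedure contract finds a maximum closure in time $O(H\Lambda\log n)$, whatever the depth. On a $\phi$-smooth instance, its expected time is $O(\phi m\Lambda\log^2n)$.*

**Proof.** Use (2) with $\Delta=1$ and $K=\lceil8\Lambda/\eta\rceil$. The proof of Theorem 2 then applies without the factor $D$. ∎

### 6.3. Sensitivity Analysis

Mine planners usually want optimal pits for a whole sequence of prices. Since they choose that sequence, they can supply the randomness themselves.

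**Corollary 1.** *Let $0<\delta\le1$, and let $\ln\lambda$ be uniform on an interval of length $\delta$. For any fixed $G,r,c$, optimal closures at all the prices $\lambda e^{i\delta}$, $i=1,\ldots,q$, can be found in expected time $O(\delta^{-1}m\Lambda\log^2n\log(2q))$. They are reported by giving the first index, if any, at which each node enters.*

**Proof.** Find an optimal set $S$ at the median price. Recurse on $G[S]$ for the lower prices and on $G[V\setminus S]$ for the higher prices, omitting empty graphs. By Lemma 1, this is correct and leaves all thresholds unchanged.

Each node takes part in $O(\log(2q))$ calls. In each of them, its margin is at least the distance from $\ln p_v$ to the grid $\ln\lambda+\delta\mathbb Z$. That distance is at most $\eta$ with probability at most $2\eta/\delta$. Apply the first bound of Theorem 3 and the calculation in Lemma 2(iii). ∎

## 7. MAXIMUM FLOW IN GENERAL NETWORKS

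Searching from both terminals gives the benefit of contraction in a single run, and produces a flow as well as a cut.

### 7.1. The Model

Let $G=(V,A)$ now be any directed graph with finite arc capacities $\kappa$. Let $d_v>0$ be at least the total capacity of the arcs of $A$ at $v$. In this section,
$$U=d(V)/\min_vd_v,\qquad\Lambda=1+\ln U.$$
Given arbitrary numbers $g_v$ and a *bias* $\theta$, add a source $s$ and a sink $t$. Node $v$ has a terminal arc of capacity $|g_v+\theta d_v|$. This arc comes from $s$ if $g_v+\theta d_v>0$, and goes to $t$ otherwise. Binary image segmentation with an adjustable threshold has this form.

The source sets of minimum cuts, with $s$ omitted, maximize the supermodular function
$$F_\theta(X)=g(X)+\theta d(X)-\kappa(X,V\setminus X).$$
If $X$ maximizes $F_\theta$ and $Y$ maximizes $F_{\theta'}$, where $\theta<\theta'$, then comparison with $X\cap Y$ and $X\cup Y$ gives $d(X\setminus Y)\le0$. So each node again has a threshold $\theta_v$. Put $\eta_v=|\theta-\theta_v|$, and define $H$ and smoothness as before.

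By the proof of Lemma 2, a bias with density at most $\phi/2$ gives a $\phi$-smooth instance. So does adding independent Gaussian noise of standard deviation $\sigma d_v$ to each $g_v$, with $\sigma\le1$ and $\phi=\sqrt n/\sigma$.

**Lemma 8.** *Let $h_v=\Lambda(1+1/\eta_v)$. In the residual network of any feasible flow, the distance from $v$ to $t$ is at most $h_v$ if $\theta_v>\theta$. The distance from $s$ to $v$ is at most $h_v$ if $\theta_v<\theta$.*

**Proof.** Reversing all arcs and negating $g$ and $\theta$ exchanges the two claims, so we prove the first. Let $\rho$ denote the residual capacities between nodes of $V$. Let $z_u$ be the residual capacity of the terminal arc at $u$, taken with a negative sign for a sink arc. Flow conservation gives
$$F_\theta(X)=z(X)-\rho(X,V\setminus X).$$

Take $0<\eta<\eta_v$, and let $S$ maximize $F_{\theta+\eta}$, so that $v\notin S$. Let $R_i$ be the set of nodes reachable from $v$ by at most $i$ residual arcs within $V\setminus S$. If no node of $R_i$ has a residual arc to $t$, then $z(R_i)\ge0$, and
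$$0\ge F_{\theta+\eta}(S\cup R_i)-F_{\theta+\eta}(S)\ge\eta\,d(R_i)-\rho(R_i,R_{i+1}\setminus R_i).$$
The last residual capacity is at most $d(R_{i+1}\setminus R_i)$. Hence $d(R_{i+1})\ge(1+\eta)d(R_i)$.

This can hold for at most $\ln U/\ln(1+\eta)\le(1+1/\eta)\ln U$ successive indices. The distance to $t$ is therefore at most $\Lambda(1+1/\eta)$. Let $\eta$ tend to $\eta_v$. ∎

**Corollary 2.** *On a $\phi$-smooth network, Dinic's algorithm has $O(\sqrt{\phi n\Lambda})$ phases in expectation.*

**Proof.** Let $k\ge8\Lambda$. A shortest augmenting path of length at least $k$ contains at least $k/4$ nodes whose distances from $s$ and to $t$ are both at least $k/4$. By Lemma 8, their margins are at most $8\Lambda/k$. Markov's inequality bounds the probability that such a path ever occurs by $32\phi n\Lambda/k^2$.

For $k<8\Lambda$, either this bound exceeds one or $k>n+1$ and no such path exists. Path lengths increase with every phase, so summing over $k$ proves the claim. ∎

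### 7.2. Two-sided Search

Let $\alpha(v)$ be the residual distance from $s$ to $v$, and $\beta(v)$ the distance from $v$ to $t$. The algorithm keeps radii $a,b$ and the balls
$$X=\{v\in V:\alpha(v)\le a\},\qquad Y=\{v\in V:\beta(v)\le b\},$$
each with its distance labels and a shortest-path tree. It uses only the capacities, and does not need to know $\theta$ or $d$.

**Procedure two-sided search**

1. Start with the zero flow and $a=b=1$.
2. While $X\cap Y\ne\emptyset$, augment as much as possible along the two tree paths through a common node, and repair both trees.
3. If no node has $\alpha(v)=a$, or no node has $\beta(v)=b$, return the flow.
4. Increase a smallest radius by one, extend its ball by scanning the outer layer, and go to Step 2.

The distance from $s$ to $t$ is always at least $a+b$. Indeed, given this inequality, Step 2 augments along shortest paths, so neither $\alpha$ nor $\beta$ ever decreases [11]. When Step 2 ends, the distance exceeds $a+b$, which permits Step 4. If an augmenting path still exists at that point, a shortest one meets both outer layers. Thus Step 3 returns a maximum flow.

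Trees are repaired by the method of Even and Shiloach [12], as in [14]. In $X$, a node that has lost its tree arc advances a pointer through its arcs. It looks for a residual arc from a node whose label is one less than its own, where $s$ has label 0. If the list runs out, it raises its label, detaches its children and resets the pointer. It leaves the ball if its label exceeds $a$. The repair of $Y$ is symmetric.

An augmentation creates residual arcs only from a layer to the preceding layer. Hence an arc that has been passed over stays ineligible until the pointer is reset. Labels remain lower bounds on distances, and are exact when every node in the ball has a parent again.

**Theorem 4.** *For a network as in Section 7.1, two-sided search with dynamic trees finds a maximum flow in time $O(H\Lambda\log n)$. If the instance is $\phi$-smooth, the expected time is $O(\phi m\Lambda\log^2n)$.*

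**Proof.** We first show that a node $v$ takes at most $\min\{n,h_v+1\}$ label values in each ball. The radii never exceed $n$, so we may suppose that $\eta_v>0$ and, by symmetry, that $\theta_v>\theta$. Lemma 8 bounds the labels of $v$ in $Y$ by $h_v$. Whenever $v\in X$ and the labels are exact,
$$a+b\le\alpha(v)+\beta(v)\le a+h_v.$$
Thus $b\le h_v$ and $a\le h_v+1$. A repair changes no radius and adds no node to a ball, so all labels of $v$ in $X$ are at most $h_v+1$. A node that leaves a ball can return only with a larger label. This proves the claim.

For each label value, node $v$ accounts for $O(\deg(v))$ arc inspections and tree links. This includes the scan in Step 4. The total is $O(H\Lambda)$. Every augmentation saturates a tree arc, which is then cut, and there are no more cuts than links. So there are $O(H\Lambda)$ augmentations.

Store the residual capacities of tree arcs in two dynamic forests [24]. The tail of a tree arc of $X$ has label below $a$, and so is not in $Y$. This remains true during repairs, when labels only rise and balls only shrink. Hence no arc is stored in both forests, in either direction. Each inspection, link, cut and augmentation then takes amortized time $O(\log n)$. The expected bound follows as in Lemma 2(iii). ∎

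## 8. CONCLUSIONS

The breakpoints of parametric analysis also govern the cost of solving a single instance. With contraction or two-sided search, the work spent on a node is bounded in terms of the reciprocal of its own margin. A random price is unlikely to be very close to any given threshold. For prices of bounded density and polynomially bounded cost ratios, this gives exact maximum closures in near-linear expected time on every acyclic graph.

Several questions remain. Theorem 1 uses the lowest label rule in an essential way, and says nothing about the highest label rule or arbitrary mergers. Our time bounds use dynamic trees, which practical codes usually omit. Finally, independent noise alone gives only $\phi=\sqrt n/\sigma$ in our analysis. It would be of interest to know whether the geometry of a three-dimensional mine permits a near-linear bound for these algorithms in that case too.
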